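\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Quantum Subentropy: Stronger Bounds on Discrimination Error\\ for Mixed Average States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patil recently bounded the conditional subentropy of a finite-dimensional ensemble with $n$ labels by an explicit function $\Phi_n(e)$ of its minimum discrimination error $e$.
We strengthen this bound using only spectral data that it already requires.
For every such ensemble we subtract an explicit remainder of at least $e(1-\lambda)/17$, where $\lambda$ is the largest eigenvalue of the average state.
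If $\lambda\le1/k$ for an integer $k\ge2$, the optimal coefficient in the linear bound drops from one to $2/(k+1)$.
For $k\ge5$, the whole curve $\Phi_n$ can be multiplied by this factor, and by no smaller constant.
At positive error, the remainder gives a stability rate for the ensemble itself, with optimal exponent and no dependence on the signal dimension; this answers a question of Patil.
The method also strengthens subadditivity, and it yields a single spectral lower bound on the error that dominates the subentropy, quadratic, and von Neumann Fano bounds.
\end{abstract}

\section{Introduction}

\subsection{Subentropy and the average signal state}
A sender draws a label $x$ with probability $p_x$ and transmits the state $\rho_x$.
The receiver measures this state and tries to name the label.
We are interested in lower bounds on the receiver's error that depend on two spectra only: that of the joint state of label and signal, and that of the average signal.

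One such bound comes from the subentropy of Jozsa, Robb, and Wootters \cite{jrw}.
Datta, Dorlas, Jozsa, and Benatti \cite{ddjb} conjectured that subentropy is subadditive, and that its conditional version is at most the conditional min-entropy on classical--quantum states.
Patil \cite{patil} proved both conjectures and found the largest conditional subentropy compatible with a given error and number of labels.
Zhang, Zhang, and Ma proved subadditivity independently \cite{zzm1} and then obtained sharp lower bounds on its deficit in terms of linear entropies \cite{zzm2}.

At positive error, Patil's bound is attained only when all signals are one and the same pure state.
The average state is then pure, which is visible in its spectrum.
We show that the bound can be lowered for every ensemble with positive error and mixed average state, and by an unbounded factor when that state is very mixed.

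\subsection{Definitions and the main results}
All spaces have finite dimension, and logarithms are natural.
A probability vector is identified with a diagonal state.
We use the determinant form of subentropy \cite{jm}, \cite[Section 2]{patil}:
\begin{equation}\label{eq:Q}
 Q(\rho)=\int_0^\infty\frac{\pi_t(\rho)\dd t}{t^2(1+t)},
 \qquad
 \pi_t(\rho)=1-\frac{1+t}{\det(I+t\rho)}.
\end{equation}
Conditional subentropy is $Q(A|B)=Q(\rho_{AB})-Q(\rho_B)$.
We write $\xi(\rho)=(1-\Tr\rho^2)/2$, and $\lambda$ always denotes the largest eigenvalue of $\rho_B$.

An ensemble with $n\ge2$ labels is described by the operators $A_x=p_x\rho_x$; zero priors are allowed.
Its joint state, average state, and optimal error are
\[
 \rho_{XB}=\bigoplus_xA_x,\qquad \rho_B=\sum_xA_x,\qquad
 e=1-\max_{\{E_x\}}\sum_x\Tr(E_xA_x)\in[0,1-1/n],
\]
where $\{E_x\}$ ranges over positive operator-valued measures (POVMs).
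Put
\[
 v_n(u)=\Bigl(1-u,\frac u{n-1},\ldots,\frac u{n-1}\Bigr),\qquad
 \Phi_n(u)=Q(v_n(u)),\qquad
 g_n(u)=\xi(v_n(u))=u-\frac{nu^2}{2(n-1)}.
\]
The bound of \cite[Theorem 1]{patil} reads
\begin{equation}\label{eq:old}
 Q(X|B)\le\Phi_n(e)\le e .
\end{equation}
Our remainder replaces the kernel in \eqref{eq:Q} by a product of two such kernels:
\begin{equation}\label{eq:R}
 R(\rho,\sigma)=\int_0^\infty\frac{\pi_t(\rho)\pi_t(\sigma)\dd t}{t^2(1+t)} .
\end{equation}

\begin{theorem}[Guessing bound with a remainder]\label{thm:main}
Every ensemble with $n\ge2$ labels satisfies
\begin{equation}\label{eq:main}
 Q(X|B)\le\Phi_n(e)-R(v_n(e),\rho_B)\le\Phi_n(e)-\frac{e(1-\lambda)}{17}.
\end{equation}
\end{theorem}

The remainder is positive unless $e=0$ or $\rho_B$ is pure.
For a fixed, nearly pure average state, the first inequality gives the exact leading correction to the best linear bound (Corollary~\ref{cor:fixed}).
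The next theorem treats the opposite regime.

\begin{theorem}[Optimal factor for very mixed average states]\label{thm:flat}
Suppose that $\lambda\le1/2$, and put $r=\sqrt{2ng_n(e)/(n-1)}\in[0,1]$.
Then
\begin{equation}\label{eq:flat}
 Q(X|B)\le\frac{2\lambda\,g_n(e)}{1+\lambda+(1-2\lambda)r}.
\end{equation}
In particular, if $\lambda\le1/k$ for an integer $k$, then
\begin{equation}\label{eq:factor}
 Q(X|B)\le\frac2{k+1}\,e\quad(k\ge2),\qquad
 Q(X|B)\le\frac2{k+1}\,\Phi_n(e)\quad(k\ge5).
\end{equation}
For every $n\ge2$ and every $k$ in the indicated range, the constant $2/(k+1)$ is the smallest one valid in all signal dimensions.
\end{theorem}

The proof of Theorem~\ref{thm:main} also improves subadditivity.

\begin{theorem}[Subadditivity with a remainder]\label{thm:sa}
Every bipartite state satisfies
\begin{equation}\label{eq:sa}
 Q(A|B)\le\int_0^\infty
 \frac{1-\bigl(1-\pi_{\lambda t}(\rho_A)\bigr)^{1/\lambda}}{\det(I+t\rho_B)}\frac{\dd t}{t^2}
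 \le Q(\rho_A)-R(\rho_A,\rho_B).
\end{equation}
The first inequality is an equality for $\rho_A\otimes I_k/k$, for every $\rho_A$ and $k$.
\end{theorem}

Two further results address points left open in \cite{patil}.
That paper proves stability for measurement posteriors, and its Section~7 asks for an explicit rate for the ensemble itself.
Corollary~\ref{cor:stability} gives such a rate whenever $e>0$.
It also shows that its subentropy and quadratic lower bounds on the error are incomparable.
Proposition~\ref{prop:single} gives one spectral bound that dominates both, as well as all the bounds obtained there by appending an ancilla.

\subsection{Method and relation to earlier work}
The proof of \eqref{eq:old} starts from Montanaro's Gram matrix \cite{montanaro}.
It shows that the gain in subentropy under pinching is convex, and finishes with a classical Fano argument \cite{rioul}.
Convexity of a pinching gain is also the mechanism in \cite{zzm1}.
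We borrow this scheme but apply it to a different family of functionals.

Von Neumann entropy, like subentropy, is an integral involving $\det(I+t\rho)$ \cite{jm}.
We cut that integral off at a finite value of $t$.
The pinching gain of the truncated entropy is a relative entropy between operators shifted by the identity, a regularization that appears in \cite{lendi}.
It is therefore convex, and a Fano inequality holds for every cutoff.
The new step transfers this family of inequalities to subentropy, by a tangent line and Hardy's lemma on decreasing weights \cite[Chapter 2]{bs}.
The transfer keeps the factor $1/\det(I+t\rho_B)$, which produces the remainder.

Theorem~\ref{thm:flat} needs a second argument.
We bound a pinching gain by a sum of Bregman divergences between eigenvalues.
This sum is controlled by the known fact that quantum Fisher information is at most four times the average variance in any pure decomposition \cite{bc,tp}.

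The closest quantitative result is that of \cite{zzm2}.
It bounds the subadditivity deficit below by $\frac43\xi(\rho_A)\xi(\rho_B)$, and also by one third of the deficit of the linear entropy $2\xi$.
For commuting signals, the guessing bound reduces to subadditivity, so \cite{zzm2} already yields a remainder of order $e(1-\lambda)$ in that case, with a better constant.
The reduction requires a common eigenbasis, and Section~\ref{sec:optimal} shows that noncommuting signals behave differently.
Section~\ref{sec:sa} compares Theorem~\ref{thm:sa} with \cite{zzm2}.

Section~\ref{sec:tools} introduces the truncated entropy and the transfer lemma.
Section~\ref{sec:remainder} proves Theorems~\ref{thm:main} and~\ref{thm:sa} and the stability estimate.
Section~\ref{sec:flat} proves Theorem~\ref{thm:flat}, and Section~\ref{sec:single} compares spectral bounds.
The appendix collects three scalar integrals.

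\section{Truncated entropy and a comparison principle}\label{sec:tools}
We work with the logarithm of the determinant rather than its reciprocal.
For a state $\rho$, set
\[
 \ell_t(\rho)=\log\frac{\det(I+t\rho)}{1+t},\qquad\text{so that}\qquad
 \pi_t(\rho)=1-\exp(-\ell_t(\rho)).
\]
This quantity depends only on the nonzero eigenvalues, and it is concave in $\rho$ because $\log\det$ is concave.

\begin{lemma}[Elementary estimates]\label{lem:basic}
The function $t\mapsto\ell_t(\rho)$ is nonnegative and nondecreasing.
It is $O(t^2)$ at zero and $O(\log t)$ at infinity.
If $\xi=\xi(\rho)$ and $1-u$ is an eigenvalue of $\rho$, then
\begin{equation}\label{eq:basic}
 \frac{\xi t^2}{1+t+\xi t^2}\le\pi_t(\rho)\le\ell_t(\rho)\le\frac{ut^2}{1+t}.
\end{equation}
Moreover,
\begin{equation}\label{eq:power}
 1+tx\ge(1+\lambda t)^{x/\lambda}\quad(0\le x\le\lambda),\qquad
 \det(I+t\rho_B)\ge(1+\lambda t)^{1/\lambda}.
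\end{equation}
\end{lemma}
\begin{proof}
The polynomial $\det(I+t\rho)=1+t+\xi t^2+\cdots$ has nonnegative coefficients.
This gives nonnegativity, the two growth estimates, and the first inequality in \eqref{eq:basic}.
The derivative of $\ell_t(\rho)$ is $\Tr[\rho(I+t\rho)^{-1}]-(1+t)^{-1}\ge0$.
The middle inequality is $1-\exp(-y)\le y$.
Applying $\log(1+y)\le y$ twice gives
\[
 \ell_t(\rho)\le\log\Bigl(1-\frac{ut}{1+t}\Bigr)+ut\le\frac{ut^2}{1+t}.
\]
The first part of \eqref{eq:power} follows from concavity of $x\mapsto\log(1+tx)$.
Its product over the eigenvalues of $\rho_B$ is the second part.
\end{proof}

For $T>0$, define the \emph{truncated entropy}
\[
 S_T(\rho)=\int_0^T\ell_t(\rho)\frac{\dd t}{t^2},\qquad
 S_T(A|B)=S_T(\rho_{AB})-S_T(\rho_B).
\]
The function $S_T(\rho)$ is concave in $\rho$ and nondecreasing in $T$.

\begin{lemma}[Trace form]\label{lem:trace}
Let $\chi_T(x)=T^{-1}(1+Tx)\log(1+Tx)-x$.
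Then $S_T(\rho)=\chi_T(1)-\Tr\chi_T(\rho)$.
As $T\to0$, $S_T(\rho)/T$ tends to $\xi(\rho)$.
As $T\to\infty$, $S_T(\rho)$ tends to the von Neumann entropy $S(\rho)$.
\end{lemma}
\begin{proof}
Put $\varphi(y)=y-\log(1+y)$.
Since $\Tr\rho=1$, we have $\ell_t(\rho)=\varphi(t)-\Tr\varphi(t\rho)$.
Differentiation gives $\partial_T\chi_T(x)=\varphi(Tx)/T^2$, and $\chi_T(x)=Tx^2/2+O(T^2)$ as $T\to0$.
This proves the identity and the first limit.
The second follows from $\chi_T(x)=x\log T+x\log x-x+o(1)$.
\end{proof}

For a bipartite state, let $h(t)=\ell_t(\rho_{AB})-\ell_t(\rho_B)$.
The definitions express both conditional quantities through this one function:
\begin{equation}\label{eq:two}
 S_T(A|B)=\int_0^Th(t)\frac{\dd t}{t^2},\qquad
 Q(A|B)=\int_0^\infty\frac{1-\exp(-h(t))}{\det(I+t\rho_B)}\frac{\dd t}{t^2}.
\end{equation}
The next lemma turns bounds on the first integral into a bound on the second.
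It does not require a pointwise bound on $h$.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $h,j$ be continuous on $(0,\infty)$ with $\int_0^\infty(|h|+|j|)t^{-2}\dd t<\infty$.
Suppose that $j$ is nonnegative and nondecreasing, and that
\[
 \int_0^Th(t)\frac{\dd t}{t^2}\le\int_0^Tj(t)\frac{\dd t}{t^2}\qquad\text{for all }T>0.
\]
Then every nonincreasing $K:(0,\infty)\to[0,1]$ satisfies
\[
 \int_0^\infty K(t)\bigl[1-\exp(-h(t))\bigr]\frac{\dd t}{t^2}
 \le\int_0^\infty K(t)\bigl[1-\exp(-j(t))\bigr]\frac{\dd t}{t^2}.
\]
\end{lemma}
\begin{proof}
By concavity, $1-\exp(-h)\le1-\exp(-j)+\exp(-j)(h-j)$.
The weight $w=K\exp(-j)$ is nonincreasing with values in $[0,1]$.
Each set $\{w>a\}$ is therefore an interval with endpoints $0$ and some $T_a\in[0,\infty]$.
Fubini's theorem gives
\[
 \int_0^\infty w\,(h-j)\frac{\dd t}{t^2}
 =\int_0^1\int_0^{T_a}(h-j)\frac{\dd t}{t^2}\dd a\le0.\qedhere
\]
\end{proof}

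\section{Remainders in the guessing bound and in subadditivity}\label{sec:remainder}

\subsection{A Fano inequality for the truncated entropy}\label{sec:gram}
We recall the Gram construction from \cite{montanaro} and \cite[Section 3.2]{patil}.
Let $M=[\sqrt{A_1}\ \cdots\ \sqrt{A_n}]$ and $G=M^*M$.
Let $P_x$ project onto the $x$th summand of the domain of $M$, and write $\Delta(Y)=\sum_xP_xYP_x$.
Then $\Delta(G)=\rho_{XB}$, while $G$ and $MM^*=\rho_B$ have the same nonzero eigenvalues.

Split an optimal POVM into rank-one effects $|f_y\rangle\langle f_y|$, and let $x(y)$ be the guess attached to $y$.
Write $M^*f_y=\sqrt{q_y}\,\psi_y$ with unit vectors $\psi_y$, omitting zero terms.
With $b^y_x=\|P_x\psi_y\|^2=\langle f_y,A_xf_y\rangle/q_y$, we obtain
\begin{equation}\label{eq:decomp}
 G=\sum_yq_y|\psi_y\rangle\langle\psi_y|,\qquad\sum_yq_y=1,\qquad\sum_yq_yb^y_{x(y)}=1-e.
\end{equation}
Move coordinate $x(y)$ of each $b^y$ to the front, and average over $y$ and over permutations of the other coordinates.
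The result is $v_n(e)$.
Hence every symmetric concave function $F$ on probability vectors satisfies
\begin{equation}\label{eq:classical}
 \sum_yq_yF(b^y)\le F(v_n(e)).
\end{equation}

\begin{proposition}[Truncated Fano inequality]\label{prop:fano}
For every ensemble and every $T>0$, $S_T(X|B)\le S_T(v_n(e))$.
\end{proposition}
\begin{proof}
Let $D(Y\Vert Z)=\Tr Y(\log Y-\log Z)$, and let $\omega$ be a state on the domain of $M$.
Since $\log(I+T\Delta(\omega))$ is block diagonal, Lemma~\ref{lem:trace} gives
\[
 S_T(\Delta(\omega))-S_T(\omega)=\frac1T\,D\bigl(I+T\omega\,\Vert\,I+T\Delta(\omega)\bigr).
\]
Relative entropy is jointly convex \cite{lindblad}, so this expression is convex in $\omega$.
It equals $S_T(X|B)$ at $\omega=G$, and $S_T(b^y)$ at $\omega=|\psi_y\rangle\langle\psi_y|$.
Now apply \eqref{eq:decomp} and then \eqref{eq:classical} with $F=S_T$.
\end{proof}

\subsection{The remainder and its sharpness}
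By \eqref{eq:Q} and \eqref{eq:R}, any two states satisfy
\begin{equation}\label{eq:QR}
 \int_0^\infty\frac{\pi_t(\rho)}{\det(I+t\sigma)}\frac{\dd t}{t^2}=Q(\rho)-R(\rho,\sigma).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $h$ as in \eqref{eq:two}, $j(t)=\ell_t(v_n(e))$, and $K(t)=1/\det(I+t\rho_B)$.
Lemma~\ref{lem:basic} and Proposition~\ref{prop:fano} verify the hypotheses of Lemma~\ref{lem:transfer}.
Thus
\begin{equation}\label{eq:mainint}
 Q(X|B)\le\int_0^\infty\frac{\pi_t(v_n(e))}{\det(I+t\rho_B)}\frac{\dd t}{t^2},
\end{equation}
which by \eqref{eq:QR} is the first inequality in \eqref{eq:main}.

Since $\xi\le1/2$, the lower bound in \eqref{eq:basic} and the integral \eqref{eq:A1} give
\[
 R(\rho,\sigma)\ge\xi(\rho)\xi(\sigma)\int_0^\infty\frac{t^2\dd t}{(1+t)(1+t+t^2/2)^2}
 \ge\frac4{17}\,\xi(\rho)\xi(\sigma).
\]
Finally, $g_n(e)\ge e/2$ because $e\le1-1/n$, and $\xi(\rho_B)\ge(1-\lambda)/2$ because $\Tr\rho_B^2\le\lambda$.
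\end{proof}

To see how much the theorem loses, fix the average state and ask for the best linear bound.

\begin{corollary}[Fixed average state]\label{cor:fixed}
Fix $n\ge2$ and a state $\tau$ with largest eigenvalue $\lambda=1-\eta$.
Let $\beta(\tau)$ be the supremum of $Q(X|B)/e$ over ensembles with $\rho_B=\tau$ and $e>0$.
Then
\[
 \bar\beta(\tau)-\eta\le\beta(\tau)\le\bar\beta(\tau),\qquad
 \bar\beta(\tau)=\int_0^\infty\frac{\dd t}{(1+t)\det(I+t\tau)}.
\]
As $\eta\to0$, both $\beta(\tau)$ and $\bar\beta(\tau)$ equal $1-\eta\log(1/\eta)+O(\eta)$, uniformly in the dimension.
\end{corollary}
\begin{proof}
The upper bound follows from \eqref{eq:mainint} and \eqref{eq:basic}.
For the lower bound we use a family from \cite[Section 4.2]{patil}.
Let $P$ project onto a top eigenvector of $\tau$, and take $A_1=\tau-\varepsilon P$ and $A_2=\varepsilon P$ with $0<\varepsilon\le\lambda/2$.
Since $A_1\ge A_2$, the error is $\varepsilon$.
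By \eqref{eq:two} and monotone convergence, as $\varepsilon\downarrow0$,
\[
 \frac{Q(X|B)}\varepsilon
 =\int_0^\infty\frac{(\lambda-\varepsilon)\dd t}{(1+(\lambda-\varepsilon)t)(1+\varepsilon t)\det(I+t\tau)}
 \longrightarrow\int_0^\infty\frac{\lambda\dd t}{(1+\lambda t)\det(I+t\tau)}.
\]
The limit falls short of $\bar\beta(\tau)$ by
\[
 \int_0^\infty\frac{\eta\dd t}{(1+t)(1+\lambda t)\det(I+t\tau)}\le\int_0^\infty\frac{\eta\dd t}{(1+t)^2}=\eta.
\]

For the expansion, write $1-\bar\beta(\tau)=\int_0^\infty\pi_t(\tau)(1+t)^{-2}\dd t$.
The range $t\ge1/\eta$ contributes at most $\eta$.
From \eqref{eq:basic} and $\det(I+t\tau)\ge(1+\lambda t)(1+\eta t)$ we get
\[
 \eta t\ge\pi_t(\tau)\ge\frac{\lambda\eta t^2}{(1+\lambda t)(1+\eta t)}\ge\eta t-\frac\eta\lambda-\eta^2t^2.
\]
The range $t\le1/\eta$ therefore contributes $\eta\log(1/\eta)+O(\eta)$.
\end{proof}

\subsection{Subadditivity from the same transfer}\label{sec:sa}
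For subadditivity we may pinch $B$ in its eigenbasis, and the cutoff then shrinks from $T$ to $\lambda T$.

\begin{proof}[Proof of Theorem~\ref{thm:sa}]
Let $\lambda_y$ be the nonzero eigenvalues of $\rho_B$.
Pinching $B$ in an eigenbasis turns $\rho_{AB}$ into $\bigoplus_y\lambda_y\rho^y$, where the states $\rho^y$ satisfy $\sum_y\lambda_y\rho^y=\rho_A$.
A pinching is an average of unitary conjugations, so it cannot decrease $\ell_t$.
Hence $h(t)\le\sum_y\ell_{\lambda_yt}(\rho^y)$.
A change of variable gives
\begin{equation}\label{eq:scale}
 \int_0^T\ell_{ct}(\rho)\frac{\dd t}{t^2}=c\,S_{cT}(\rho)\qquad(c>0).
\end{equation}
By monotonicity in the cutoff and concavity,
\[
 S_T(A|B)\le\sum_y\lambda_yS_{\lambda_yT}(\rho^y)\le S_{\lambda T}(\rho_A)\le S_T(\rho_A).
\]
The last two terms are the integrals over $(0,T)$, against $t^{-2}\dd t$, of $j_1(t)=\ell_{\lambda t}(\rho_A)/\lambda$ and $j_2(t)=\ell_t(\rho_A)$.
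Apply Lemma~\ref{lem:transfer} with $K(t)=1/\det(I+t\rho_B)$, first to $(h,j_1)$ and then to $(j_1,j_2)$.
Together with \eqref{eq:QR}, this proves \eqref{eq:sa}.
For $\rho_A\otimes I_k/k$ we have $h(t)=k\,\ell_{t/k}(\rho_A)=j_1(t)$, which gives equality.
\end{proof}

Consider the two-qubit state $\diag(1-2\varepsilon,\varepsilon,\varepsilon,0)$.
Its subadditivity deficit is asymptotic to $\varepsilon^2\log(1/\varepsilon)$, whereas both lower bounds of \cite{zzm2} are $O(\varepsilon^2)$; see \cite[Section 3]{zzm2}.
Here
\[
 R(\rho_A,\rho_B)=\int_0^\infty\frac{\varepsilon^2(1-\varepsilon)^2t^2\dd t}{(1+t)(1+(1-\varepsilon)t)^2(1+\varepsilon t)^2}
 \sim\varepsilon^2\log(1/\varepsilon),
\]
so Theorem~\ref{thm:sa} is asymptotically exact.
We do not claim that it implies the inequalities of \cite{zzm2} for all states.

\subsection{Quantitative stability of the ensemble}
Let $\delta=\Phi_n(e)-Q(X|B)$.
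We use the following result of \cite[Section 3.5]{patil}.
If an optimal POVM has outcome probabilities $q_y$ and posteriors $b^y$, there are permutations $v^y$ of $v_n(e)$ with
\begin{equation}\label{eq:posterior}
 \sum_yq_y\|b^y-v^y\|_2^2\le6\delta.
\end{equation}
Theorem~\ref{thm:main} adds the missing control of the signals.

\begin{corollary}[Stability]\label{cor:stability}
If $e>0$, there is an ensemble $\sigma_{XB}$ of identical pure signals, whose prior is a permutation of $v_n(e)$, such that
\[
 \tfrac12\|\rho_{XB}-\sigma_{XB}\|_1\le13\sqrt{\delta/e}+\sqrt{3n\delta/2}.
\]
The exponent $1/2$ of $\delta$ cannot be increased, even for $n=2$ and $e$ bounded away from zero.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $\eta:=1-\lambda\le17\delta/e$.
Let $P$ project onto a top eigenvector of $\rho_B$.
The inequality $\|\rho_x-P\|_1\le2\sqrt{1-\Tr P\rho_x}$ \cite{fvdg} and concavity of the square root give
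\[
 \|\rho_{XB}-p\otimes P\|_1=\sum_xp_x\|\rho_x-P\|_1\le2\sqrt\eta.
\]
Measurements contract the trace norm, and $\|P-\rho_B\|_1=2\eta$.
Therefore
\[
 \sum_yq_y\|b^y-p\|_1\le\sum_xp_x\|\rho_x-\rho_B\|_1\le4\sqrt\eta.
\]
By \eqref{eq:posterior} and Cauchy--Schwarz, $\sum_yq_y\|b^y-v^y\|_1\le\sqrt{6n\delta}$.
Some $y$ thus has $\|p-v^y\|_1\le4\sqrt\eta+\sqrt{6n\delta}$.
The state $\sigma_{XB}=v^y\otimes P$ satisfies the bound, since $3\sqrt{17}<13$.

For the last claim, take two equally likely pure signals with overlap $s\uparrow1$.
Then $e\to1/2$, $\eta=(1-s)/2$, and $\delta=\Phi_2(e)-\Phi_2(1/2)+\Phi_2(\eta)\le\eta$.
Every product state $\sigma$ satisfies
\[
 3\|\rho_{XB}-\sigma\|_1\ge\|\rho_{XB}-p\otimes\rho_B\|_1=\sqrt{1-s^2}\ge\sqrt{2\delta}.\qedhere
\]
\end{proof}

\section{Average states with small eigenvalues}\label{sec:flat}
We keep the notation of Section~\ref{sec:gram}.
Let $u_i$ be an orthonormal eigenbasis of $G$, with eigenvalues $\mu_i\in[0,\lambda]$, and put
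\[
 W_{ij}=\sum_x|\langle u_i,P_xu_j\rangle|^2.
\]
The matrix $W$ is symmetric and its rows sum to one.
Cauchy--Schwarz gives $W_{ii}\ge1/n$.
We bound conditional subentropy above, and the error below, by sums over pairs of eigenvalues with these weights.

\subsection{Two estimates for block pinching}
Write $B_f(x,y)=f(x)-f(y)-f'(y)(x-y)$ for the Bregman divergence of $f$.

\begin{lemma}[Pinching gain]\label{lem:pinch}
If $f\in C^3[0,\lambda]$ and $f'''\le0$, then
\begin{equation}\label{eq:pinch}
 \Tr f(G)-\Tr f(\Delta(G))\le\sum_{i,j:\ \mu_i>\mu_j}W_{ij}B_f(\mu_i,\mu_j).
\end{equation}
\end{lemma}
\begin{proof}
For $Y=\sum_iy_i|u_i\rangle\langle u_i|$ with real $y_i$, we have $\Tr\Delta(Y)^2=\sum_{i,j}W_{ij}y_iy_j$.
Hence
\begin{equation}\label{eq:dirichlet}
 \Tr Y^2-\Tr\Delta(Y)^2=\frac12\sum_{i,j}W_{ij}(y_i-y_j)^2.
\end{equation}
Taking $Y=G$ shows that \eqref{eq:pinch} is an equality for polynomials of degree at most two.
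By Taylor's formula, $f$ is such a polynomial plus $\frac12\int_0^\lambda f'''(a)f_a\dd a$, where $f_a(x)=(x-a)_+^2$.
Both sides of \eqref{eq:pinch} are linear in $f$, and $f'''\le0$.
It therefore suffices to prove the reverse inequality for each $f_a$.

Let $Y=(G-aI)_+$, so that $y_i=(\mu_i-a)_+$.
Since $\Delta(G)-aI\le\Delta(Y)$, monotonicity of eigenvalues gives $\Tr f_a(\Delta(G))\le\Tr\Delta(Y)^2$.
Also $\Tr f_a(G)=\Tr Y^2$.
For $\mu_i>\mu_j$, checking the cases $\mu_j\ge a$ and $\mu_j<a$ gives $B_{f_a}(\mu_i,\mu_j)=(y_i-y_j)^2$.
The reverse inequality now follows from \eqref{eq:dirichlet}.
\end{proof}

Reading $0/0$ as zero, define
\[
 w_{ij}=W_{ij}\,\frac{\mu_i+\mu_j}2,\qquad r_{ij}=\frac{|\mu_i-\mu_j|}{\mu_i+\mu_j}.
\]
The second estimate below is the Fisher information bound of \cite{bc,tp} combined with \eqref{eq:classical}.
We include its short proof.

\begin{lemma}[Constraints on the weights]\label{lem:fisher}
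We have $\sum_{i\ne j}w_{ij}\le1-1/n$ and $\sum_{i\ne j}w_{ij}r_{ij}^2\le2g_n(e)$.
\end{lemma}
\begin{proof}
The first sum is $1-\sum_i\mu_iW_{ii}\le1-1/n$.
For the second, fix $x$ and define, in the basis $u_i$,
\[
 J_x=\sum_{i,j}\frac{(\mu_i-\mu_j)^2}{\mu_i+\mu_j}|(P_x)_{ij}|^2,\qquad
 Z_{ij}=\mathrm i\,\frac{\mu_i-\mu_j}{\mu_i+\mu_j}(P_x)_{ij}.
\]
The matrix $Z$ is Hermitian, $\Tr GZ^2=J_x/2$, and $\mathrm i\Tr(G[P_x,Z])=J_x$.
In the expectation of the commutator in $\psi_y$, we may replace $P_x$ by $P_x-b^y_xI$, and $\|(P_x-b_x^yI)\psi_y\|^2=b^y_x(1-b^y_x)$.
By \eqref{eq:decomp} and Cauchy--Schwarz,
\[
 J_x\le2\sum_yq_y\sqrt{b^y_x(1-b^y_x)}\,\|Z\psi_y\|
 \le2\Bigl(\sum_yq_yb^y_x(1-b^y_x)\Bigr)^{1/2}(J_x/2)^{1/2}.
\]
Thus $J_x\le2\sum_yq_yb^y_x(1-b^y_x)$.
Summing over $x$ and using \eqref{eq:classical} with $F=\xi$ gives
\[
 \sum_{i\ne j}w_{ij}r_{ij}^2=\frac12\sum_xJ_x\le2\sum_yq_y\xi(b^y)\le2g_n(e).\qedhere
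\]
\end{proof}

\subsection{The bound and its optimal constant}\label{sec:optimal}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
We first replace subentropy by a trace function.
With $\varphi$ as in Lemma~\ref{lem:trace}, $h(t)=\Tr\varphi(tG)-\Tr\varphi(t\Delta(G))$.
Using $1-\exp(-h)\le h$ in \eqref{eq:two} gives
\[
 Q(X|B)\le\Tr\tilde f(G)-\Tr\tilde f(\Delta(G)),\qquad
 \tilde f(x)=\int_0^\infty\frac{\varphi(tx)}{\det(I+t\rho_B)}\frac{\dd t}{t^2}.
\]
By \eqref{eq:power}, $1/\det(I+t\rho_B)$ is integrable, so we may differentiate twice under the integral.
For $0\le x\le\lambda$, the same estimate gives
\[
 \tilde f''(x)=\int_0^\infty\frac{\dd t}{(1+tx)^2\det(I+t\rho_B)}
 \le\int_0^\infty(1+\lambda t)^{-(1+2x)/\lambda}\dd t=\frac1{1-\lambda+2x}.
\]
Choose $f$ with $f''(x)=1/(1-\lambda+2x)$.
Then $f-\tilde f$ is convex on $[0,\lambda]$, so pinching does not increase its trace.
Since $f'''\le0$, Lemma~\ref{lem:pinch} yields
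\begin{equation}\label{eq:step1}
 Q(X|B)\le\Tr f(G)-\Tr f(\Delta(G))\le\sum_{\mu_i>\mu_j}W_{ij}B_f(\mu_i,\mu_j).
\end{equation}

Next we bound a single term.
Let $0\le y<x\le\lambda$ and $s=(x-y)/(x+y)$, so that $x+y=2x/(1+s)$.
Taylor's formula gives
\[
 B_f(x,y)=(x-y)^2\int_0^1zf''\bigl(x-z(x-y)\bigr)\dd z
 =(x+y)s^2\int_0^1\frac{2xz\dd z}{(1-\lambda)(1+s)+2x(1+s-2sz)}.
\]
At fixed $s$, the last integrand increases with $x$.
At $x=\lambda$ its denominator is $m+\lambda s(3-4z)$, where $m=1+\lambda+(1-2\lambda)s$.
The hypothesis $\lambda\le1/2$ gives $\lambda s/m\le1/3$.
By \eqref{eq:A2}, the integral is therefore at most $\lambda/m$.
Thus
\[
 B_f(x,y)\le\lambda(x+y)\Psi(s^2),\qquad\Psi(u)=\frac u{1+\lambda+(1-2\lambda)\sqrt u}.
\]
If $d(u)$ denotes the denominator of $\Psi$, then $\Psi'=1/(2d)+(1+\lambda)/(2d^2)$.
Hence $\Psi$ is increasing and concave, with $\Psi(0)=0$.
By Lemma~\ref{lem:fisher}, we can add weight at $u=0$ to bring the total of the $w_{ij}$, $i\ne j$, up to $1-1/n$.
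Then \eqref{eq:step1} and Jensen's inequality give
\[
 Q(X|B)\le\lambda\sum_{i\ne j}w_{ij}\Psi(r_{ij}^2)
 \le\lambda\Bigl(1-\frac1n\Bigr)\Psi\Bigl(\frac{2g_n(e)}{1-1/n}\Bigr).
\]
This is \eqref{eq:flat}.

If $\lambda\le1/k$, then $2\lambda/(1+\lambda)\le2/(k+1)$.
As $g_n(e)\le e$, the first bound in \eqref{eq:factor} follows.
If $k\ge5$, then $1-2\lambda\ge(1+\lambda)/2$, so
\[
 Q(X|B)\le\frac2{k+1}\cdot\frac{g_n(e)}{1+r/2}\le\frac2{k+1}\,\Phi_n(e).
\]
The last step uses \eqref{eq:A3} and $g_n(e)\le r^2/2$.

It remains to prove optimality.
Fix $k\ge2$ and a small $\varepsilon>0$, and put $a=1/k-\varepsilon$.
Choose unit vectors $\phi_1,\phi_2\in\mathbb C^2$ with overlap $\varepsilon/a$, and set
\[
 A_1=a|\phi_1\rangle\langle\phi_1|\oplus\frac{I_{k-2}}k\oplus2\varepsilon,\qquad
 A_2=a|\phi_2\rangle\langle\phi_2|\oplus0.
\]
Any further labels have prior zero.
The eigenvalues of $\rho_B$ on $\mathbb C^2$ are $a\pm\varepsilon$, so $\lambda=1/k$.
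Helstrom's formula $e=(1-\|A_1-A_2\|_1)/2$ gives
\[
 e=a-\sqrt{a^2-\varepsilon^2}\sim k\varepsilon^2/2\qquad(\varepsilon\to0).
\]
Here $1-\exp(-h(t))=\varepsilon^2t^2/(1+at)^2$.
By \eqref{eq:two} and dominated convergence,
\[
 \frac{Q(X|B)}{\varepsilon^2}=\int_0^\infty\frac{\dd t}{(1+at)^2\det(I+t\rho_B)}
 \longrightarrow\int_0^\infty\frac{\dd t}{(1+t/k)^{k+2}}=\frac k{k+1}.
\]
Hence $Q(X|B)/e\to2/(k+1)$.
Since $\Phi_n(e)\le e$, neither constant in \eqref{eq:factor} can be decreased.
\end{proof}

For $n=2$, the bound \eqref{eq:flat} is asymptotically attained at every $e\in(0,1/2]$.
Take two equally likely pure signals with overlap $r=2\sqrt{e(1-e)}$ and tensor both with $I_m/m$.
The error is $e$, and $\lambda=(1+r)/(2m)$.
By the ancilla limit in \cite[Section 6.3]{patil}, $mQ(X|B)\to r^2/4=g_2(e)$ as $m\to\infty$.
The right side of \eqref{eq:flat}, multiplied by $m$, has the same limit.

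The constant $2/(k+1)$ is an effect of noncommutativity.
Commuting signals define a classical pair $(X,Y)$, where $Y$ indexes a common eigenbasis.
Subtracting the optimal guess from $X$ modulo $n$ leaves the joint spectrum unchanged, and the new first marginal has an entry $1-e$.
Theorem~\ref{thm:sa} and Lemma~\ref{lem:basic} then give
\[
 Q(X|B)\le\int_0^\infty\frac{\lambda e\dd t}{(1+\lambda t)^{1+1/\lambda}}=\lambda e.
\]
For $\lambda\le1/k$, commuting ensembles thus obey the linear bound with coefficient $1/k$, which is smaller than $2/(k+1)$ when $k\ge2$.

\section{A single spectral lower bound on the error}\label{sec:single}
Besides \eqref{eq:old}, two further inequalities are proved in \cite[Section 6]{patil}.
For every ancillary state $\nu$,
\begin{align}
 \xi(\rho_{XB})-\xi(\rho_B)&\le g_n(e),\label{eq:quad}\\
 Q(\rho_{XB}\otimes\nu)-Q(\rho_B\otimes\nu)&\le Q(v_n(e)\otimes\nu)-Q(\nu).\label{eq:anc}
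\end{align}
To these we add the usual Fano inequality
\begin{equation}\label{eq:vn}
 S(\rho_{XB})-S(\rho_B)\le S(v_n(e)).
\end{equation}
Each right side is strictly increasing for $e\in[0,1-1/n]$, so each inequality can be inverted to bound the error from below.
Now define
\[
 e_*=\min\bigl\{u\in[0,1-1/n]:\ S_T(X|B)\le S_T(v_n(u))\text{ for all }T>0\bigr\}.
\]
The set is closed, and it contains $e$ by Proposition~\ref{prop:fano}.
Thus $e\ge e_*$, and $e_*$ depends only on $n$ and the spectra of $\rho_{XB}$ and $\rho_B$.

\begin{proposition}[One bound dominates]\label{prop:single}
The inequalities \eqref{eq:main} and \eqref{eq:quad}--\eqref{eq:vn} hold with $e_*$ in place of $e$.
Consequently, $e_*$ is at least each of the lower bounds obtained from \eqref{eq:old} and \eqref{eq:quad}--\eqref{eq:vn}.
If $e>0$ and $\rho_B$ is mixed, then $e_*>\Phi_n^{-1}(Q(X|B))$.
\end{proposition}
\begin{proof}
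The proof of Theorem~\ref{thm:main} uses the error only through Proposition~\ref{prop:fano} and the range $[0,1-1/n]$, so it applies to $e_*$.
The two limits in Lemma~\ref{lem:trace} give \eqref{eq:quad} and \eqref{eq:vn}.

For \eqref{eq:anc}, let $\nu_l$ be the nonzero eigenvalues of $\nu$, let $v=v_n(e_*)$, and put
\[
 h_\nu(t)=\sum_lh(\nu_lt),\qquad j_\nu(t)=\sum_l\ell_{\nu_lt}(v).
\]
These are the functions that \eqref{eq:two} associates with $\rho_{XB}\otimes\nu$ and $v\otimes\nu$.
By \eqref{eq:scale},
\[
 \int_0^T(h_\nu-j_\nu)\frac{\dd t}{t^2}=\sum_l\nu_l\bigl[S_{\nu_lT}(X|B)-S_{\nu_lT}(v)\bigr]\le0.
\]
Apply Lemma~\ref{lem:transfer} with $K(t)=1/\det(I+t\rho_B\otimes\nu)$, and then use $K(t)\le1/\det(I+t\nu)$.
The resulting integral is $Q(v\otimes\nu)-Q(\nu)$.

Finally, if $e_*=0$, then \eqref{eq:quad} gives $\sum_{x<z}\Tr A_xA_z=0$.
The operators $A_x$ then have orthogonal supports, and $e=0$.
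So $e>0$ and $\lambda<1$ make the remainder at $e_*$ positive, and $Q(X|B)<\Phi_n(e_*)$.
\end{proof}

\section{Discussion}
The curve $\Phi_n$ is optimal when only the difference of two subentropies is retained.
Keeping the spectrum of the average state gives a better bound whenever that state is mixed and the error is positive.
Theorem~\ref{thm:main} captures the leading correction to the linear coefficient near pure average states.
Theorem~\ref{thm:flat} determines that coefficient exactly under each constraint $\lambda\le1/k$ with integer $k\ge2$.

Several questions remain.
We have not found the exact maximum of $Q(X|B)$ at a prescribed average state and error, and the constants $17$ and $13$ were not optimized.
We have also not proved the second inequality in \eqref{eq:factor} for $k=2,3,4$.
For these values, \eqref{eq:flat} and the estimate $\xi\le1.3\,Q$ of \cite[Proposition 3.3]{zzm2} place the best multiplier of $\Phi_n$ between $2/(k+1)$ and $2.6/(k+1)$.

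\begin{thebibliography}{99}
\bibitem{jrw} R. Jozsa, D. Robb, and W. K. Wootters, Lower bound for accessible information in quantum mechanics, \emph{Phys. Rev. A} 49 (1994), 668--677.
\bibitem{ddjb} N. Datta, T. Dorlas, R. Jozsa, and F. Benatti, Properties of subentropy, \emph{J. Math. Phys.} 55 (2014), 062203; arXiv:1310.1312.
\bibitem{patil} P. Patil, Quantum subentropy: subadditivity and sharp bounds on discrimination error, arXiv:2611.30220 (2026).
\bibitem{zzm1} L. Zhang, W. Zhang, and H. Ma, Subadditivity and the failure of strong subadditivity in the Nichols--Wootters family of entropies, arXiv:2611.15431 (2026).
\bibitem{zzm2} L. Zhang, W. Zhang, and H. Ma, A sharp comparison of subentropy and linear-entropy gaps, arXiv:2611.35714 (2026).
\bibitem{jm} R. Jozsa and G. Mitchison, Symmetric polynomials in information theory: entropy and subentropy, \emph{J. Math. Phys.} 56 (2015), 062201.
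\bibitem{montanaro} A. Montanaro, A lower bound on the probability of error in quantum state discrimination, \emph{IEEE Information Theory Workshop} (2008); arXiv:0711.2012.
\bibitem{rioul} O. Rioul, The interplay between error, total variation, alpha-entropy and guessing: Fano and Pinsker direct and reverse inequalities, \emph{Entropy} 25 (2023), 978.
\bibitem{lendi} K. Lendi, F. Farhadmotamed, and A. J. van Wonderen, Regularization of quantum relative entropy in finite dimensions and application to entropy production, \emph{J. Stat. Phys.} 92 (1998), 1115--1135.
\bibitem{bs} C. Bennett and R. Sharpley, \emph{Interpolation of Operators}, Academic Press, 1988.
\bibitem{bc} S. L. Braunstein and C. M. Caves, Statistical distance and the geometry of quantum states, \emph{Phys. Rev. Lett.} 72 (1994), 3439--3443.
\bibitem{tp} G. T\'oth and D. Petz, Extremal properties of the variance and the quantum Fisher information, \emph{Phys. Rev. A} 87 (2013), 032324.
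\bibitem{lindblad} G. Lindblad, Expectations and entropy inequalities for finite quantum systems, \emph{Commun. Math. Phys.} 39 (1974), 111--119.
\bibitem{fvdg} C. A. Fuchs and J. van de Graaf, Cryptographic distinguishability measures for quantum-mechanical states, \emph{IEEE Trans. Inf. Theory} 45 (1999), 1216--1227.
\end{thebibliography}

\appendix
\section{Three scalar integrals}
The first integral gives the constant in Theorem~\ref{thm:main}.
The substitution $z=1/(1+t)$ yields
\begin{equation}\label{eq:A1}
 \int_0^\infty\frac{t^2\dd t}{(1+t)(1+t+t^2/2)^2}
 =\int_0^1\Bigl(\frac{4z}{1+z^2}-\frac{8z^2}{(1+z^2)^2}\Bigr)\dd z
 =2\log2+2-\pi>0.244>\frac4{17}.
\end{equation}

The second estimate is
\begin{equation}\label{eq:A2}
 \int_0^1\frac{2z\dd z}{1+a(3-4z)}\le1\qquad(0\le a\le1/3).
\end{equation}
The denominator is positive and affine in $a$, so the integral is convex in $a$.
It equals $1$ at $a=0$ and $\frac94\log3-\frac32<0.98$ at $a=1/3$, which proves \eqref{eq:A2}.

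The third estimate holds for every state, with $\xi=\xi(\rho)$:
\begin{equation}\label{eq:A3}
 Q(\rho)\ge\frac\xi{1+\sqrt{\xi/2}}.
\end{equation}
We may assume $\xi>0$.
Put $\alpha=\sqrt{\xi/2}$ and $N(z)=z+\xi(1-z)^2$.
By \eqref{eq:Q}, \eqref{eq:basic}, and the same substitution, $Q(\rho)\ge\xi\int_0^1z/N(z)\dd z$.
A beta integral gives
\[
 \int_0^1z^{2\alpha-1}N(z)\dd z=\frac1{2\alpha+1}+\frac\alpha{(2\alpha+1)(\alpha+1)}=\frac1{1+\alpha}.
\]
By Cauchy--Schwarz,
\[
 \frac1{(1+\alpha)^2}=\Bigl(\int_0^1z^\alpha\dd z\Bigr)^2\le\frac1{1+\alpha}\int_0^1\frac{z\dd z}{N(z)},
\]
and \eqref{eq:A3} follows.

\end{document}
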